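\documentclass[12pt]{article}
\usepackage{amsfonts,latexsym,fullpage,amsmath,amssymb}

\newcommand{\cP}{{\cal P}}
\newcommand{\cA}{{\cal A}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{{\bf 1}}
\newcommand{\Det}{{\rm Det}}
\newcommand{\qed}{\hfill $\Box$}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\title{Learning sparse Bayesian networks\\ with many hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden variables can make the dependencies in a Bayesian network
invisible to every small set of observed variables, even if the network
is a tree. We consider networks over a fixed alphabet that have a
junction tree of bounded width in which the hidden variables form no
long chains. The graph is unknown, the number of hidden variables is
unbounded, and the conditional probabilities are arbitrary. We prove
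that the distribution of the $n$ observed variables is determined by the
probabilities of tuples of bounded size, and that it can be learned to
total variation distance $\epsilon$ in time polynomial in $n/\epsilon$.
For trees, the condition on chains is also necessary for the first
statement. The algorithm finds a suitable structure from a single matrix,
the Hessian of the generating polynomial at a random point.
\end{abstract}

\section{Introduction}
A joint distribution of many variables can be estimated from a sample of
moderate size only if it is simple in some sense. Wocjan, Janzing and
Beth \cite{WJB} took this to mean that it comes from a Bayesian network
with a known order and an unknown graph of in-degree $\Delta$. They
showed that the probabilities of all $(2\Delta+1)$-tuples determine the
distribution, and that a network can be computed from them efficiently.
Their argument needs every variable of the network to be observed. In
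most causal models, however, some common causes are not measured, and one
does not know where they act. We ask when the two conclusions of
\cite{WJB}, determination by small tuples and efficient learning, survive
the presence of hidden variables.

Sparsity alone does not suffice. Fully observed trees can be learned
efficiently \cite{CL}, and there are extensions to bounded treewidth
\cite{NB,CG}. But a chain of hidden variables can compute the parity of
its observed children, and learning such chains is as hard as learning
parities with noise \cite{MR}. The usual remedy is to restrict the
conditional probabilities. Latent trees and hidden Markov models can be
learned if their transition matrices are far from singular
\cite{MR,HKZ}. Networks with one global hidden variable can be learned
under rank or separation conditions \cite{AHHK,GMRS}. Much less is known
without conditions of this kind. The main polynomial-time results concern
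trees in which all variables have two states \cite{CGG}, and a single
hidden variable whose children are conditionally independent
\cite{FOS,CM}.

Here we restrict only the shape of the network. We assume a junction tree
with bags of bounded size in which the hidden variables form no long
chains. There may be any number of hidden variables, each may have any
number of children, and observed variables may influence each other
directly. The learner knows neither the graph nor an order of the
variables. We assume no positivity, faithfulness, rank or separation
condition. For a fixed alphabet we show that tuples of bounded size
determine the distribution (Theorem~\ref{Determined}) and that it can be
learned with polynomial sample size and running time
(Theorem~\ref{Main}). To our knowledge, the latter is new already for
hierarchical latent class models \cite{Zhang} with two hidden layers and
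an unknown tree. The degree of the polynomial is a very large constant,
and we do not try to optimize it.

The main difficulty is to find a structure on which to learn. The true
graph need not be identifiable, and the observed variables may be
pairwise independent. We therefore reweight the sample by a random
product function close to $1$ and look at pairs in the reweighted sample.
It turns out that these pair statistics control all dependencies of
bounded order across every bipartition of the variables at once.

\section{Bayesian networks with hidden variables}
Let $X_i$, $i\in V:=\{1,\dots,n\}$, be the observed variables, where
$n\ge2$. In addition there are finitely many hidden variables. All
variables take values in $\{1,\dots,d\}$, where $d\ge 2$. Values of
probability zero are allowed.

\begin{definition}[Junction tree]${}$\\
A junction tree is a tree whose nodes, called bags, are sets of
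variables, such that the bags containing any given variable form a
nonempty subtree. A measure on the junction tree is a function of the
observed values $x$ of the form
\begin{equation}\label{eq:measure}
\mu(x)=\sum_u\prod_B\phi_B(x,u)\,.
\end{equation}
Here $u$ runs over the values of the hidden variables, and $\phi_B\ge0$
depends only on the variables in the bag $B$.
\end{definition}

A Bayesian network defines a measure on every junction tree in which each
variable lies in a common bag with all its parents. The smallest possible
size of the largest bag is one more than the treewidth of the moral
graph. If we fix the value of a variable in (\ref{eq:measure}), observed
or hidden, we obtain a measure on the junction tree with that variable
deleted.

\begin{definition}[Hidden depth]${}$\\
The graph without vertices has depth $0$. A graph has depth at most $h$
if each connected component has a vertex whose removal from the component
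leaves a graph of depth at most $h-1$. The hidden depth of a junction
tree is the depth of the graph on the hidden variables in which two of
them are adjacent if they share a bag. We write $\cP(d,w,h)$ for the
class of probability measures on junction trees with bags of size at most
$w$ and hidden depth at most $h$.
\end{definition}

This notion of depth is known as tree-depth. A graph in which no path has
more than $h$ vertices has depth at most $h$, and a graph of depth $h$
has no path with $2^h$ vertices \cite{NO}. So bounded hidden depth means
exactly that chains of hidden variables are short. Here are three
examples.
\begin{enumerate}
\item A latent tree with $h$ hidden layers and arbitrary branching lies
in $\cP(d,2,h)$. More generally, a polytree of in-degree $\Delta$ lies in
$\cP(d,\Delta+1,h)$ if every hidden path in its moral graph has at most
$h$ vertices.
\item To a network in $\cP(d,w,h)$ we may add $k$ hidden common causes of
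all variables. Putting them into every bag shows that the result lies in
$\cP(d,w+k,h+k)$.
\item Let the moral graph have treewidth less than $w$, and let each
connected component of hidden variables, together with its neighbors,
have at most $b$ elements. Then the network lies in $\cP(d,wb,b)$. To see
this, replace each hidden variable in each bag by the observed neighbors
of its component, and attach one new bag for each component and its
neighbors.
\end{enumerate}

We use the following notation. Constants, including those in
$O(\cdot)$, depend only on $d,w,h$ unless other parameters are named. For
a real function $F$ of the observed values, $F_S$ is its marginal on
$S\subseteq V$, and
\[
\|F\|:=\sum_x|F(x)|\,,\qquad [F]_m:=\sum_{|S|\le m}\|F_S\|\,.
\]
A {\em cylinder of order $m$ on $D\subseteq V$} is an event that fixes
the values of at most $m$ variables in $D$. The sure event is included.
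We put $\bar D:=V\setminus D$. The {\em rank of $D$} is the rank of the
matrix $(P(x,y))_{x,y}$, where $x$ and $y$ run over the values of $X_D$
and $X_{\bar D}$. A {\em hierarchy} is a rooted binary tree with leaf set
$V$. We identify each node with the set of leaves below it.

\begin{theorem}[Hierarchy of small rank]${}$\\\label{Hierarchy}
For each $P\in\cP(d,w,h)$ there is a hierarchy all of whose nodes have
rank at most $\rho:=d^w$.
\end{theorem}
{\bf Proof:}
This is standard. Root the junction tree and attach each observed
variable as a new leaf to one bag containing it. Replace every bag with
more than two children by a chain of copies. Delete branches without new
leaves and suppress nodes with one child. If $D$ is the set of leaves
below a bag $B$, then $X_D$ and $X_{\bar D}$ are independent given the
variables in $B$. Hence $P(x,y)$ is a sum of at most $d^w$ matrices of
rank one. Leaves have rank at most $d$. \qed

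\section{Networks with bounded hidden depth}
We first show that bounded hidden depth rules out dependencies that are
visible only in large tuples. We need this for signed combinations of
networks. For product measures, statements of this kind appear in
\cite{CM}. The idea of eliminating one summand by means of its own linear
relations is familiar from polynomial identity testing, see e.g.\
\cite{GKST}.

\begin{theorem}[Signed combinations]${}$\\\label{Signed}
For all $d,w,h,k$ there are constants $m,c$ with the following property.
Let $F$ be a real linear combination of $k$ measures on a common junction
tree with bags of size at most $w$, hidden depth at most $h$, and at most
$n$ observed variables. Then
\begin{equation}\label{eq:signed}
\|F\|\le n^c\,[F]_m\,.
\end{equation}
\end{theorem}
{\bf Proof:}
We begin with a remark on tensor products. Let $L_1,L_2$ be linear spaces
of functions of two disjoint sets of variables, and let (\ref{eq:signed})
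hold on $L_i$ with constants $m_i,c_i$. Then it holds on $L_1\otimes L_2$
with constants $m_1+m_2$ and $c_1+c_2$. Indeed, fix the second set of
variables and apply the inequality for $L_1$. In each of the resulting
marginals, fix the remaining variables of the first set and apply the
inequality for $L_2$.

We use induction on $h$ and, for fixed $h$, on $k$. For $k=1$ the
function $F$ has constant sign, so $\|F\|=[F]_0$. Now let
$F=\sum_{a=1}^k\alpha_aP_a$ with $k\ge 2$. We may assume that the $P_a$
are probability measures.

The {\em separator} of an edge of the junction tree is the intersection
of its two bags. Remove all edges whose separator contains no hidden
variable, and call the remaining subtrees {\em blocks}. Each hidden
variable occurs in only one block. Either a block is a single bag without
hidden variables, or its hidden variables form one connected component.
Number the blocks so that every initial segment is connected in the
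junction tree. Let $S_j$ be the separator between block $j$ and the
earlier blocks, with $S_1=\emptyset$. Let $N_j$ be the set of observed
variables of block $j$ outside $S_j$, and put
$V_j:=N_1\cup\dots\cup N_j$.

Summing out later blocks only produces nonnegative factors on separators.
Therefore
\[
(P_a)_{V_j}=(P_a)_{V_{j-1}}\,K_{a,j}(x_{N_j}|x_{S_j})\,,
\]
where $(P_a)_{V_{j-1}}$ is a measure on the first $j-1$ blocks, and
$K_{a,j}(\cdot|x_{S_j})$ is a probability measure on block $j$ with $S_j$
deleted. If the condition has probability zero we take the uniform
measure. Define
\begin{equation}\label{eq:remainder}
E_j:=F_{V_j}-F_{V_{j-1}}K_{1,j}
=\sum_{a=2}^k\alpha_a\,(P_a)_{V_{j-1}}\,(K_{a,j}-K_{1,j})\,.
\end{equation}
Since $K_{1,j}$ is stochastic, we have
$\|F_{V_j}\|\le\|F_{V_{j-1}}\|+\|E_j\|$. Hence
\begin{equation}\label{eq:telescope}
\|F\|\le[F]_0+\sum_j\|E_j\|\,.
\end{equation}
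At most $n$ terms of the sum are nonzero, because $E_j=0$ if $N_j$ is
empty.

Fix $x_{S_j}$. By (\ref{eq:remainder}), $E_j$ then lies in
$L_1\otimes L_2$, where $L_1$ is spanned by $k-1$ measures on a common
junction tree of hidden depth at most $h$, and $L_2$ is spanned by the
$k$ measures $K_{a,j}(\cdot|x_{S_j})$. The induction on $k$ applies to
$L_1$. If block $j$ has no hidden variables, then $|N_j|\le w$ and $L_2$
satisfies (\ref{eq:signed}) with $m=w$ and $c=0$. This is always the case
for $h=0$. Otherwise, choose a hidden variable of the block whose removal
leaves depth at most $h-1$, and split each $K_{a,j}$ according to its $d$
values. This puts $L_2$ in the span of $kd$ measures on a common junction
tree of hidden depth at most $h-1$, and the induction on $h$ applies.

Thus (\ref{eq:signed}) holds on $L_1\otimes L_2$ with some constants
$m',c'$. Summing over $x_{S_j}$ gives
\[
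\|E_j\|\le n^{c'}\sum_{S\subseteq V_j\setminus S_j,\ |S|\le m'}
\|(E_j)_{S\cup S_j}\|\,.
\]
By the first expression in (\ref{eq:remainder}), the term for $S$ is at
most $\|F_{S\cup S_j}\|+\|F_{(S\setminus N_j)\cup S_j}\|\le
2\|F_{S\cup S_j}\|$. So $\|E_j\|\le2n^{c'}[F]_{m'+w}$, and
(\ref{eq:telescope}) proves the claim with $m=m'+w$ and $c=c'+3$. \qed

\medskip
A learner who does not know the graph will have to work with bipartitions
that are unrelated to it. Theorem~\ref{Signed} lets us control all of
them, because a determinant is a signed combination of products. For a
given order $m$, put
\[
M_r(D):=\max\big|\det\big(P(A_a\cap C_b)\big)_{a,b=1}^r\big|\,,
\]
where the $A_a$ run over the cylinders of order $m$ on $D$ and the $C_b$
over those on $\bar D$. This number depends only on the probabilities of
tuples of size at most $2m$.

\begin{theorem}[Low rank from small tuples]${}$\\\label{Cross}
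For all $d,w,h,R$ there are constants $m\ge1$ and $c_0\ge 0$ with the
following property. Let $P\in\cP(d,w,h)$, $D\subseteq V$ and
$1\le r\le R$. Let $A_1,\dots,A_r$ be cylinders on $D$ and
$C_1,\dots,C_r$ cylinders on $\bar D$ such that
$\Gamma:=(P(A_a\cap C_b))_{a,b}$ is invertible. Then
\begin{equation}\label{eq:cross}
\sum_{x,y}\Big|P(x,y)-\sum_{a,b}P(x,C_b)\,(\Gamma^{-1})_{ba}\,P(A_a,y)\Big|
\le n^{c_0}\,\frac{M_{r+1}(D)}{|\det\Gamma|}\,.
\end{equation}
\end{theorem}
{\bf Proof:}
For values $x^0,\dots,x^r$ of $X_D$ and $y^0,\dots,y^r$ of $X_{\bar D}$
define
\[
\Det(x^0,\dots,x^r;y^0,\dots,y^r):=\det\big(P(x^a,y^b)\big)_{a,b=0}^r
=\sum_\pi{\rm sgn}(\pi)\prod_{a=0}^rP(x^a,y^{\pi(a)})\,.
\]
Regard the $r+1$ copies of each variable as one variable with $d^{r+1}$
values. For every permutation $\pi$, the product on the right is then a
measure on the junction tree of $P$. Its factor for the bag $B$ is
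$\prod_a\phi_B(x^a,y^{\pi(a)},u^a)$. Theorem~\ref{Signed} gives
$\|\Det\|\le n^c[\Det]_m$, and we can take the same $m,c$ for all
$r\le R$. Every value of a marginal $\Det_S$ with $|S|\le m$ is one of
the determinants in the definition of $M_{r+1}(D)$. There are at most
$(nd^{r+1}+1)^m$ such values. Hence
\begin{equation}\label{eq:det}
\|\Det\|\le n^{c_0}M_{r+1}(D)\,.
\end{equation}
Now put $x^0=x$ and $y^0=y$, and sum $\Det$ over $x^a\in A_a$ and
$y^b\in C_b$ for $a,b\ge1$. The result is the determinant of $\Gamma$
bordered by the row $P(x,C_b)$, the column $P(A_a,y)$ and the corner
$P(x,y)$. By Schur's formula it equals $\det\Gamma$ times the difference
in (\ref{eq:cross}). The triangle inequality and (\ref{eq:det}) finish
the proof. \qed

\medskip
From now on we fix
\begin{equation}\label{eq:constants}
\rho:=d^w,\qquad\kappa:=5\rho+1,\qquad s:=4\kappa,\qquad R:=d^{\,d^s},
\end{equation}
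and take $m$ and $c_0$ from Theorem~\ref{Cross} for this $R$.

\begin{theorem}[Distribution from small tuples]${}$\\\label{Determined}
If $P,P'\in\cP(d,w,h)$ give the same probabilities to all tuples of size
at most $3m$, then $P=P'$. Their junction trees may be different.
\end{theorem}
{\bf Proof:}
Take the hierarchy of Theorem~\ref{Hierarchy} for $P$. For a node
$D\ne V$, let $r\le\rho$ be largest with $M_r(D)\neq0$, and choose
cylinders attaining $M_r(D)$. The matrix $\Gamma$ and the value
$M_{r+1}(D)=0$ are the same for both distributions. So the left side of
(\ref{eq:cross}) vanishes for both.

We show by induction from the leaves that $P(x_D,C)=P'(x_D,C)$ for every
node $D$ and every cylinder $C$ of order $m$ on $\bar D$. For leaves this
is part of the assumption. If $D$ has children $D_1,D_2$, we apply
(\ref{eq:cross}) first to $D_1$ and then to $D_2$. With superscripts
indicating the child, we get
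\[
P(x_D,C)=\sum_{a,b,a',b'}P(x_{D_1},C^1_b)\,P(x_{D_2},C^2_{b'})\,
(\Gamma^1)^{-1}_{ba}\,(\Gamma^2)^{-1}_{b'a'}\,P(A^1_a\cap A^2_{a'}\cap C)\,.
\]
The same formula holds for $P'$, and all factors agree. The case $D=V$ is
the claim. \qed

\medskip
For trees, the bound on the hidden depth cannot be weakened. This follows
from the parity construction of \cite{MR}. Let $d\ge4$, and take any tree
whose hidden nodes have degree at least $3$ and which contains a hidden
path $U_1,\dots,U_k$. Let $U_i$ hold a bit $b_i$ and the sum
$b_1+\dots+b_i$ modulo $2$. Copy $b_i$ along a branch leaving the path
until an observed variable is reached, and make all other variables
constant. Take the bits uniform subject to even parity in one case and to
odd parity in the other. The two distributions have disjoint supports but
agree on all $(k-1)$-tuples. Hence tuples of bounded size determine the
distributions on a family of such trees if and only if its hidden depth
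is bounded.

\section{Finding a hierarchy}
We now look for a hierarchy in which $M_{R+1}(D)$ is small at every node.
It need not resemble the true one. Our tool is the generating polynomial
\[
p(z):=\sum_xP(x)\prod_{i=1}^nz_{i,x_i}\,,
\]
which is linear in each vector $z_i=(z_{i,1},\dots,z_{i,d})$. Let $H(z)$
be its Hessian, a symmetric $nd\times nd$ matrix. Its entries vanish for
$i=j$, and for $i\neq j$ they are
\begin{equation}\label{eq:hessian}
H(z)_{(i,a),(j,b)}=\E\Big[\,1_{X_i=a}\,1_{X_j=b}\prod_{l\ne i,j}z_{l,X_l}\Big]\,.
\end{equation}
For any matrix $H$ with these indices, $H_D$ denotes the submatrix with
rows $(i,a)$, $i\in D$, and columns $(j,b)$, $j\in\bar D$.

If $D$ has rank at most $\rho$, then $p$ is a sum of $\rho$ products of a
function of $z_D$ and a function of $z_{\bar D}$. So $H_D(z)$ has rank at
most $\rho$ for every $z$. At the all-ones point $\one$ there is no
converse, since $H(\one)$ contains only the probabilities of pairs. The
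next theorem gives a converse at a generic point, with a bound that does
not depend on $n$.

\begin{theorem}[Rank from the Hessian]${}$\\\label{Hessian}
Let $P$ be any complex-valued function on $\{1,\dots,d\}^n$. If $H_D(z)$
has rank at most $s$ for all $z\in\C^{nd}$, then $D$ has rank at most
$R=d^{\,d^s}$.
\end{theorem}
{\bf Proof:}
We first claim the following. If $\Phi$ is a multilinear map on
$\C^d\times\dots\times\C^d$ whose Jacobian has rank at most $k$
everywhere, then the image of $\Phi$ spans a space of dimension at most
$d^k$.

Let the largest rank $k_0\le k$ be attained at $z^*$. Choose $k_0$
independent columns of the Jacobian at $z^*$. They belong to at most
$k_0$ arguments of $\Phi$. Fix all other arguments at their values in
$z^*$. The restricted map is multilinear in at most $k_0$ arguments, so
its image lies in a linear space $L$ of dimension at most $d^{k_0}$. By
the constant rank theorem, $\Phi$ maps a small neighborhood of $z^*$ onto
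a manifold of dimension $k_0$. The restricted map has rank $k_0$ at
$z^*$, so it covers a neighborhood of $\Phi(z^*)$ in this manifold. Hence
$\Phi$ maps some neighborhood of $z^*$ into $L$. Since $\Phi$ is
polynomial, its whole image lies in $L$. This proves the claim.

We may assume that $D$ and $\bar D$ are nonempty. Consider the
multilinear map $\Psi$ of $z_{\bar D}$ with components
\[
\Psi_x(z_{\bar D}):=\sum_yP(x,y)\prod_{j\in\bar D}z_{j,y_j}\,.
\]
Fix any $z_{\bar D}$, and let $\Phi(z_D)$ be the gradient of $p$ with
respect to $z_{\bar D}$. This map is multilinear in $z_D$, and its
Jacobian is the transpose of $H_D(z)$. By the claim, its values span a
space of dimension at most $d^s$. Its values at tuples of unit vectors
are the gradients $\nabla\Psi_x(z_{\bar D})$. So the Jacobian of $\Psi$
has rank at most $d^s$ everywhere. By the claim again, the values of
$\Psi$ span a space of dimension at most $R$. They include all columns of
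$(P(x,y))_{x,y}$. \qed

\medskip
For a general $z$, the weights in (\ref{eq:hessian}) are exponentially
large and $H(z)$ cannot be estimated from a small sample. If we only want
to bound $M_{R+1}(D)$, however, a point close to $\one$ is generic
enough. We will use the Carbery--Wright inequality \cite{CW}: for a real
polynomial $q\neq0$ of degree at most $\ell$ and a uniformly random point
$\xi$ of a cube,
\begin{equation}\label{eq:CW}
\Pr\big[\,|q(\xi)|\le\gamma\,(\E\,q(\xi)^2)^{1/2}\big]\le
K\ell\,\gamma^{1/\ell}\qquad(\gamma>0),
\end{equation}
where $K$ is an absolute constant.

\begin{theorem}[One random point suffices]${}$\\\label{Random}
For every $0<\eta<1$ one can choose $t,\theta\ge(\eta/n)^{O(1)}$ with
$t\le1/n$ such that the following holds for every probability
distribution $P$. Let $z=\one+t\xi$ with $\xi$ uniform in $[-1,1]^{nd}$.
With probability at least $1-\eta$, every $D\subseteq V$ for which all
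minors of $H_D(z)$ of size $s+1$ have absolute value less than $\theta$
satisfies $M_{R+1}(D)\le\eta$.
\end{theorem}
{\bf Proof:}
Put $n_0:=2m(R+1)$ and $\ell:=(s+1)n_0$. We regard minors of
$H(\one+\zeta)$ as polynomials in $\zeta$. All minors in this proof have
size $s+1$.

First suppose that there are at most $n_0$ variables, and fix $D$. The
coefficients of the minors of $H_D(\one+\zeta)$ are polynomials in the
numbers $P(x)$. Let $I$ be the ideal they generate. Each determinant in
the definition of $M_{R+1}(D)$ is also a polynomial in the $P(x)$. By
Theorem~\ref{Hessian} it vanishes at all complex zeros of $I$. By
Hilbert's Nullstellensatz, a power of it lies in $I$. Polynomials are
bounded on the probability simplex, and there are only finitely many
choices for the number of variables, for $D$ and for the determinant. So
there are constants $e,K'$ such that $M_{R+1}(D)^e$ is at most $K'$ times
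the largest absolute value of these coefficients.

Now let $n$ be arbitrary. Each determinant in the definition of
$M_{R+1}(D)$ involves only a marginal $P_S$ with $|S|\le n_0$. The
generating polynomial of $P_S$ is obtained from $p(\one+\zeta)$ by
setting $\zeta_i=0$ for $i\notin S$. The minors of its Hessian have
degree at most $\ell$, and their coefficients are coefficients of the
corresponding minors for $P$. We conclude that there is
$\eta'=(\eta/n)^{O(1)}$ with the following property: if
$M_{R+1}(D)>\eta$, then some minor of $H_D(\one+\zeta)$ has a coefficient
of degree at most $\ell$ and of absolute value at least $\eta'$. Call a
minor of $H(\one+\zeta)$ with such a coefficient {\em large}. This notion
does not refer to $D$. It remains to show that, with probability at least
$1-\eta$, every large minor $q$ satisfies $|q(t\xi)|\ge\theta$.

Let $q_0(\xi)$ be the part of $q(t\xi)$ of degree at most $\ell$. It has
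a coefficient of absolute value at least $\eta't^\ell$. Expand $q_0$ in
the orthonormal basis of products of Legendre polynomials. At most
$(nd+1)^\ell$ basis elements occur, and their coefficients are bounded by
a constant. Hence $(\E\,q_0^2)^{1/2}\ge n^{-O(1)}\eta't^\ell$. There are
at most $(nd)^{2s+2}$ minors. By (\ref{eq:CW}) and the union bound, with
probability at least $1-\eta$ all large minors satisfy
\[
|q_0(\xi)|\ge(\eta/n)^c\,t^\ell
\]
for a sufficiently large constant $c$, which does not depend on $t$.

By (\ref{eq:hessian}), the part of degree $k$ of an entry of
$H(\one+t\xi)$ has absolute value at most $\binom nkt^k$. So the part of
degree $k$ of $q(t\xi)$ is at most $(s+1)!\,((s+1)nt)^k$ in absolute
value. For $(s+1)nt\le1/2$ and $c$ large enough, this gives
$|q(t\xi)-q_0(\xi)|\le n^ct^{\ell+1}$. The choice
$t:=\frac12(\eta/n)^{2c}$ and $\theta:=\frac12(\eta/n)^ct^\ell$ completes
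the proof. \qed

\medskip
We are left with a problem about one matrix. The function
$D\mapsto{\rm rank}\,H_D$ is submodular, and Oum and Seymour \cite{OS}
showed how to use submodularity to construct a tree of approximately
optimal width. But we know $H$ only up to sampling error, and this error
must not grow from one level of the tree to the next. We therefore apply
their splitting argument to a smooth substitute for the rank, namely the
cut function of a Gaussian relay network, which is known to be submodular
\cite{PE}. Candidates for the splits come from submatrices of maximal
volume \cite{GT}.

\begin{theorem}[Hierarchy from a noisy matrix]${}$\\\label{Split}
There is a constant $c_1$ with the following property. Let $H$ and
$\hat H$ be symmetric $nd\times nd$ matrices with entries in $[0,3]$ that
differ entrywise by at most $\lambda^{-c_1}$, where $\lambda\ge3nd$ is an
integer and $\hat H$ is rational. Assume that ${\rm rank}\,H_D\le\rho$
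for all nodes $D$ of some hierarchy. Given $\hat H$ and $\lambda$, we can
find in polynomial time a hierarchy such that, for each of its nodes $D$,
all minors of $H_D$ of size $s+1$ have absolute value at most
$2(3nd)^s\lambda^{-1/2}$.
\end{theorem}
{\bf Proof:}
Choose $c_1$ so that corresponding minors of $H$ and $\hat H$ of size at
most $s+1$ differ by at most $\lambda^{-2(\rho+1)}$. Define
\[
f(D):=\log_\lambda\det(I+\lambda^2\hat H_D\hat H_D^T)
=\sum_k\log_\lambda(1+\lambda^2\sigma_k^2)\,,
\]
where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of
$\hat H_D$. Clearly $f(D)=f(\bar D)\ge 0$ and $f(V)=0$. Since
$\sigma_k\le3nd\le\lambda$, each term is at most $5$. In particular
$f(\{i\})\le5d\le\kappa$.

The function $f$ is submodular. To see this, let $G,N$ be independent
standard Gaussian vectors and $G':=\lambda\hat HG+N$. The covariance
matrix of $(G_D,G'_D)$ has determinant $\lambda^{f(D)}$, and the
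logarithms of the principal minors of a positive definite matrix form a
submodular function.

It suffices to find a hierarchy with $f(D)\le s=4\kappa$ at every node.
Indeed, each singular value above $\lambda^{-1/2}$ contributes more than
$1$ to $f(D)$. So $\sigma_{s+1}\le\lambda^{-1/2}$, and minors of
$\hat H_D$ of size $s+1$ are at most
$\sigma_1\cdots\sigma_{s+1}\le(3nd)^s\lambda^{-1/2}$ in absolute value.
Passing to $H_D$ changes them by at most $\lambda^{-2(\rho+1)}$.

{\em Candidate sets.} Let $J,J'$ be sets of $r\le\rho$ rows and $r$
columns such that $\hat H_{JJ'}$ is invertible. We allow $r=0$, with
determinant $1$. There are polynomially many such pairs. For each pair
form
\[
\Sigma:=\hat H-\hat H_{*J'}\,(\hat H_{JJ'})^{-1}\hat H_{J*}\,,
\]
and draw an arrow from $i$ to $j\neq i$ if
$|\Sigma_{(i,a),(j,b)}|>\lambda^{-2}$ for some $a,b$. Call $Z\subseteq V$
{\em closed} for this pair if no arrow leaves $Z$. In that case
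$\hat H_Z$ is within Frobenius distance $nd\lambda^{-2}\le1/\lambda$ of a
matrix of rank at most $\rho$. Its singular values therefore satisfy
$\sum_{k>\rho}\lambda^2\sigma_k^2\le1$, and so
\begin{equation}\label{eq:closed}
f(Z)\le5\rho+1=\kappa\,.
\end{equation}

Every node $D^*$ of the assumed hierarchy is closed for some pair. Let
$r$ be smallest such that all minors of $\hat H_{D^*}$ of size $r+1$ are
at most $\lambda^{-2(r+1)}$ in absolute value. By the choice of $c_1$ we
have $r\le\rho$. Let $J,J'$ give a minor of $\hat H_{D^*}$ of size $r$
with the largest absolute value. This value is at least $\lambda^{-2r}$.
Each entry of $\Sigma_{D^*}$ is either zero or, up to sign, a minor of
size $r+1$ divided by $\det\hat H_{JJ'}$. So it is at most $\lambda^{-2}$
in absolute value.

{\em Splitting.} We start from $V$. Given $D$ with $|D|\ge2$ and
$f(D)\le4\kappa$, we must split it into two nonempty parts with the same
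bound. If $f(D)\le3\kappa$, we split off any $i\in D$, since
$f(D\setminus\{i\})\le f(\bar D)+f(\{i\})\le4\kappa$.

So let $W:=f(D)>3\kappa$. For $Y\subseteq\bar D$, let $g(Y)$ be the
logarithm to base $\lambda$ of the principal minor of
$I+\lambda^2\hat H_{\bar D}\hat H_{\bar D}^T$ belonging to $Y$. The
function $g$ is submodular, and it is increasing because this matrix
dominates $I$. Moreover $g(\bar D)=W$, and $g(Y)\le f(Y)$ because $f(Y)$
uses more columns of $\hat H$. Add the elements of $\bar D$ one by one,
and let $\omega(i)\ge0$ be the increase of $g$ when $i$ is added. Put
$\omega(i):=0$ for $i\in D$. The total weight is $W$, and submodularity
gives
\begin{equation}\label{eq:weights}
\omega(Y)\le g(Y)\le f(Y)\qquad\mbox{for }Y\subseteq\bar D\,.
\end{equation}

Suppose we have a closed set $Z$ with $\omega(Z)>\kappa$ and
$\omega(\bar Z)>\kappa$. By (\ref{eq:weights}),
$f(D\cup Z)=f(\bar D\cap\bar Z)>\kappa$. With (\ref{eq:closed}) this
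yields
\[
f(D\cap Z)\le f(D)+f(Z)-f(D\cup Z)<f(D)\,.
\]
In the same way $f(D\cap\bar Z)<f(D)$. Since both inequalities are
strict, neither part equals $D$, and we have the required split.

To find $Z$, we do the following for every pair $J,J'$. Let $Z_i$ be the
set of vertices reachable from $i$, including $i$. Keep only the sets
with $\omega(Z_i)\le2W/3$. If one of them has weight more than $\kappa$,
take it. Its complement has weight at least $W/3>\kappa$. Otherwise unite
the kept sets one by one until the weight exceeds $\kappa$. If this
happens, the union is closed and has weight at most $2\kappa<W-\kappa$,
so we take it.

This succeeds for at least one pair. Descend in the assumed hierarchy,
always to the heavier child, until the weight is at most $2W/3$. This
happens at the latest at a leaf, since $\omega(i)\le\kappa$. The node
$D^*$ reached has weight more than $W/3>\kappa$. For a pair for which
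$D^*$ is closed, all $Z_i$ with $i\in D^*$ are contained in $D^*$. So
they are kept, and their union has weight more than $\kappa$.

There are $n-1$ splits. All comparisons reduce to comparisons of rational
numbers of polynomial length. \qed

\section{Learning the joint distribution}
It remains to learn $P$ along the hierarchy. The recursion in the proof
of Theorem~\ref{Determined} multiplies inverses of matrices that may be
badly conditioned, so we do not use it with estimated probabilities.
Instead we compress the variables below each node into a statistic with
polynomially many values, merging values that predict the same
probabilities outside the node. This is in the spirit of state merging
for probabilistic automata \cite{CT}. The errors made at different nodes
then simply add up.

\begin{theorem}[Learning in polynomial time]${}$\\\label{Main}
For all $d,w,h$ there is a randomized algorithm with the following
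property. Given $0<\epsilon<1$ and independent samples of the observed
variables from any $P\in\cP(d,w,h)$, it uses $(n/\epsilon)^{O(1)}$
samples and time. It outputs a tree-structured Bayesian network, with
hidden variables of polynomial range, whose distribution $Q$ on
$X_1,\dots,X_n$ satisfies $\|P-Q\|\le\epsilon$ with probability at least
$1-\epsilon$.
\end{theorem}
{\bf Proof:}
We may assume that $1/\epsilon$ and $c_0$ are integers. Put
\[
\beta:=\frac{\epsilon}{32\,n^{c_0+1}}\,,\qquad
\eta:=\frac{\beta^{R+1}}2\,,\qquad
\Lambda:=2(R+1)!\,\beta^{-R},\qquad
\gamma:=\frac{\epsilon}{16\,n\Lambda}\,.
\]
The algorithm estimates polynomially many expectations of bounded
variables, each to inverse polynomial accuracy. By Hoeffding's inequality
and the union bound, a polynomial sample makes the risk of any inaccurate
estimate at most $\epsilon/2$. Theorem~\ref{Random} adds a risk of
$\eta\le\epsilon/2$. We assume that none of these failures occurs.

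{\em Step 1: the hierarchy.} Draw $z$ as in Theorem~\ref{Random}. Choose
an integer $\lambda\ge3nd$ of polynomial size with
$2(3nd)^s\lambda^{-1/2}<\theta$. Since $t\le1/n$, the random variables in
(\ref{eq:hessian}) lie in $[0,3]$. So we can estimate $H(z)$ entrywise to
within $\lambda^{-c_1}$. For this, $z$ is needed only to inverse
polynomial precision. By Theorem~\ref{Hierarchy}, $H(z)$ satisfies the
assumption of Theorem~\ref{Split}. Theorems~\ref{Split} and~\ref{Random}
give a hierarchy with
\[
M_{R+1}(D)\le\eta\qquad\mbox{for every node }D\,.
\]

{\em Step 2: the cylinders.} Estimate the probabilities of all cylinders
of order $2m$ so accurately that every determinant in the definition of
$M_1,\dots,M_{R+1}$ is known to within $\eta$. Write $\hat M_r$ for the
resulting estimates. For each inner node $D\neq V$, let $r$ be smallest
with $\hat M_{r+1}(D)\le\beta^{r+1}$. We have $1\le r\le R$, because
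$\hat M_1(D)=1$ and $\hat M_{R+1}(D)\le2\eta$. Find cylinders $A_a,C_b$
attaining $\hat M_r(D)$ by exhaustive search. Then
$|\det\Gamma|\ge\beta^r/2$ and $M_{r+1}(D)\le2\beta^{r+1}$. With
$v_b(y):=\sum_a(\Gamma^{-1})_{ba}P(A_a,y)$, Theorem~\ref{Cross} and
Cramer's rule give
\begin{equation}\label{eq:lowrank}
\sum_{x,y}\Big|P(x,y)-\sum_{b=1}^rP(x,C_b)\,v_b(y)\Big|
\le4n^{c_0}\beta=\frac\epsilon{8n}\,,\qquad
\sum_b\|v_b\|\le\Lambda\,.
\end{equation}
The algorithm keeps only $C_1,\dots,C_r$.

{\em Step 3: the statistics.} Going upwards from the leaves, we define a
function $S_D$ of $X_D$ for every node. For a leaf let
$S_{\{i\}}:=X_i$. For a node $D$ with children $D_1,D_2$ let
$T_D:=(S_{D_1},S_{D_2})$, and draw a fresh sample with empirical
distribution $\hat P$. At the root let $S_V$ be constant. At every other
inner node let $S_D$ be the vector
\[
\big(\hat P(C_1|T_D),\dots,\hat P(C_r|T_D)\big)
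\]
with each entry rounded to a multiple of $\gamma$. For values of $T_D$
that do not occur in the sample we use the zero vector. Thus $S_D$ is a
function of $T_D$. Every $S_D$ takes at most
$N:=\max\{d,(1+1/\gamma)^R\}$ values, however large $D$ is, and every
$T_D$ takes at most $N^2$ values.

A polynomial sample therefore estimates the distribution of $T_D$, and
that of $(T_D,1_{C_b})$ for each $b$, to within $\gamma/2$ in
$\|\cdot\|$. From now on the samples are fixed, and expectations refer to
$X\sim P$. Write $\tau$ for a value of $T_D$ and $\sigma$ for the
corresponding value of $S_D$. If $\hat P(\sigma)=0$, let
$\hat P(\cdot|\sigma)$ be any distribution on the values $\tau$ belonging
to $\sigma$. The triangle inequality gives
\begin{equation}\label{eq:estimates}
\E\,\big|\hat P(C_b|T_D)-P(C_b|T_D)\big|\le\gamma\,,\qquad
\sum_\tau\big|P(\sigma)\hat P(\tau|\sigma)-P(\tau)\big|\le\gamma\,.
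\end{equation}
So the $b$th entry of $S_D$ differs from $P(C_b|T_D)$ by at most
$2\gamma$ in expectation. By Jensen's inequality it also differs from
$P(C_b|S_D)$ by at most $2\gamma$ in expectation.

The first inequality in (\ref{eq:lowrank}) remains true if $X_D$ is
replaced by any function of $X_D$. We apply it to $T_D$ and to $S_D$ and
obtain
\begin{align}
\sum_{\tau,y}\big|P(\tau,y)-P(\tau|\sigma)P(\sigma,y)\big|
&\le\frac{\epsilon}{4n}+\sum_b\|v_b\|\;\E\,\big|P(C_b|T_D)-P(C_b|S_D)\big|
\nonumber\\
&\le\frac\epsilon{4n}+4\gamma\Lambda=\frac\epsilon{2n}\,.
\label{eq:sufficient}
\end{align}
In words, $T_D$ is almost independent of $X_{\bar D}$ given $S_D$. At the
root the left side is zero.

{\em Step 4: the network.} The output network generates its variables
downwards, starting from the constant $S_V$. At an inner node $D$ with
$S_D=\sigma$, it draws $T_D$ from $\hat P(\cdot|\sigma)$. This determines
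$S_{D_1}$ and $S_{D_2}$. The values at the leaves are $X_1,\dots,X_n$.
This is a Bayesian network on a tree, with the $T_D$ as hidden variables.

Let $\cA$ be a set of nodes that partition $V$. Let $P_\cA$ and $Q_\cA$
be the distributions of $(S_D)_{D\in\cA}$ under $P$ and in the network.
They agree for $\cA=\{V\}$. Let $\cA'$ be obtained by replacing an inner
node $D\in\cA$ by its children. Then $Q_{\cA'}$ results from $Q_\cA$ by
applying the stochastic matrix $\hat P(\tau|\sigma)$ to the coordinate
$D$. Under $P$, all other coordinates are functions of $X_{\bar D}$. By
(\ref{eq:sufficient}) and (\ref{eq:estimates}), the same matrix therefore
maps $P_\cA$ to within $\epsilon/(2n)+\gamma\le\epsilon/n$ of
$P_{\cA'}$. Stochastic matrices do not increase $\|\cdot\|$, so
\[
\|P_{\cA'}-Q_{\cA'}\|\le\|P_\cA-Q_\cA\|+\epsilon/n\,.
\]
After $n-1$ replacements $\cA$ consists of the leaves, and
$\|P-Q\|\le\epsilon$. \qed

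\medskip
Since the output is a tree, one can sample from $Q$ and compute the
probability of any cylinder, of any order, in polynomial time.

The theorem also tolerates measurement errors. Suppose that each $X_i$ is
observed through its own unknown $d\times d$ stochastic matrix, whose
inverse has $\ell_1$ operator norm at most $n^b$ for a constant $b$. The
proof used only two properties of $P$, namely Theorem~\ref{Hierarchy} and
the inequality $\|\Det\|\le n^c[\Det]_m$. The noise does not increase any
rank. It acts on $\Det$ by a stochastic matrix on each copy of each
variable. So it does not increase $\|\Det\|$, and it decreases
$[\Det]_m$ by a factor of at most $n^{bm(R+1)}$. Both properties are thus
preserved, with a constant $c$ that depends on $b$, and the noisy
distribution can be learned in polynomial time as well.

\section{Conclusions}
Determination by small tuples and efficient learning both extend to
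networks with an unbounded number of hidden variables, provided that the
alphabet, the width and the hidden depth are bounded. Nothing has to be
known about the graph beyond these bounds, and nothing has to be assumed
about the conditional probabilities. For latent trees this identifies
long hidden paths as the only obstacle to determination by small tuples,
and it shows that without this obstacle learning takes polynomial time.

The network we construct describes the observed distribution. It is not
claimed to be the causal graph, which is in general not identifiable
under our assumptions, and its hidden variables have more values than the
original ones. The exponent in Theorem~\ref{Main} is far too large for
practical use, mainly because of Theorem~\ref{Hessian}, the expansion of
the determinant and the Nullstellensatz. We leave open how small it can
be made, and whether a sample size nearly linear in $n$ is compatible
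with polynomial running time.

\end{document}
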